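\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rel}{\mathscr{R}}
\newcommand{\Lif}{\mathscr{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{abstract}
Compositional abstractions of general Markov decision processes can be certified by liftings that depend on the concrete internal input. A refined controller that samples such a lifting needs the real-valued outputs of its neighbours, even if the abstraction is finite. We ask how many bits per step can replace these signals, on top of what the abstract closed loop already exchanges. We assume that the noise, whose distribution is arbitrary, is additive or otherwise smoothly recoverable from a transition, and that the dynamics has H\"older smoothness $s\ge1$ in an internal input of dimension $p$. The input relation has uniformly bounded compact sections, and the state relation holds with a positive margin. Messages have fixed length, each coordinate is encoded separately, and randomness is shared. If $s>p/2$, a constant number of bits preserves both parameters of an $(\epsilon,\delta)$-relation exactly. The guarantee for a network is then retained at a rate per subsystem that depends on local constants only. If $s\le p/2$ and $\delta$ may increase by $\eta$, it suffices to send $2\log_2\log_2(1/\eta)+O(1)$ bits for $s=p/2$, and $(p/s-2)\log_2(1/\eta)+O(1)$ bits for $s<p/2$. Both bounds are optimal in the worst case up to the additive constant, already for Gaussian noise and an abstraction with four states. Deterministic quantizers can require $p\log_2(1/\eta)-O(1)$ bits even when the dynamics is linear in the internal input.
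\end{abstract}

\title[Finite-Rate Implementation of Lifted Relations]{Finite-Rate Implementation of Lifted Relations for Networks of General MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} A policy designed for an abstraction is run on the concrete system by keeping a copy of the abstract state inside the controller. In the compositional framework of Lavaei, Soudjani and Zamani~\cite{LSZ} for general Markov decision processes (gMDPs), each subsystem uses two objects for this purpose. The interface $\nu(x,\hat x,\hat w,\hat\nu)$ produces the control input. The lifting $\Lif_T(\cdot\,|\,x,\hat x,w,\hat w,\hat\nu)$, conditioned on the next concrete state, produces the next abstract state.

The concrete internal input $w$ is an argument of the lifting, although it is not an argument of the interface. This matters for implementation. A controller that observes $x'=Ax+Dw+\varsigma$ cannot drive its abstraction with the noise $\varsigma$ unless it is told $Dw$. Hence real numbers have to travel along the links of the network, even when every abstraction is finite. Rounding them perturbs the abstract transition probabilities in every subsystem at every step. We therefore ask: \emph{how many bits about $w$ does a lifting need, and can finitely many bits preserve the guarantee exactly?}

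{\bf Related literature.} Policy refinement through $\delta$-lifted relations was developed for a single gMDP in~\cite{HSA} and extended to networks in~\cite{LSZ}, without a constraint on communication. Sch\"on et al.~\cite{Sch22,Sch23} use sub-probability couplings to make the refinement independent of an unknown model parameter, and charge the resulting mismatch to $\delta$. Treating $w$ as such a parameter corresponds to sending zero bits, and our Definition~\ref{def:code} adapts their notion of coupling. Data-rate theorems~\cite{NE,KPRS} count the bits needed for stabilization, where no transition law has to be reproduced.

Reproducing a prescribed law from a short message is the subject of channel simulation~\cite{LE}, whose basic example is dithered quantization~\cite{Ziv}. In the standard problem the sender knows the law to be sampled. In ours, that law depends on the private state of the receiver, and the coordinates of $w$ are held by different senders.

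{\bf Contributions.} Let the dynamics have smoothness $s\ge1$ in $w\in\R^p$. We work under Assumption~\ref{ass}, which asks for recoverable noise, a bounded input relation and a positive margin in the state relation. For fixed-length, coordinatewise encoders with shared randomness, we show that the worst-case number of bits needed to lose at most $\eta$ in the parameter $\delta$ is $\mathsf b(\eta)+O(1)$, where
\begin{equation}\label{eq:rate}
\mathsf b(\eta):=\begin{cases}
0,& s>p/2,\\
2\log\log(1/\eta),& s=p/2,\\
(p/s-2)\log(1/\eta),& s<p/2.
\end{cases}
\end{equation}
All logarithms are binary. In the first case one can take $\eta=0$. The precision $\epsilon$ is never changed, and no regularity is required of the noise distribution, the abstraction or the lifting.

For Lipschitz dynamics, one scalar internal input can thus be served without loss by a constant number of bits. Two inputs cost $2\log\log(1/\eta)$ bits, and $p\ge3$ inputs cost $(p-2)\log(1/\eta)$ bits, up to constants. The nonlinear systems of~\cite[Section~5]{LSZ} are affine in $w$ and belong to the lossless case for every $p$, provided that their relation has a margin. The lower bounds also apply to controllers that meet the closeness guarantee without storing an abstract state. Two-way communication changes neither the threshold nor the rate below it.

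Several ingredients are borrowed. We use a random truncation level to remove bias, as in~\cite{RG}. Products of independent unbiased estimates are familiar from Bernoulli factories and nonnegative estimation~\cite{KO,JT}. Our one-bit estimate is a multiscale version of a random access code with shared randomness~\cite{ALMO}, decoded by a classical Riesz product~\cite{Zyg}. The lower bound adapts the spectral discrepancy method~\cite{KN,LS}. The exponent $p/2$ is the one in Bernstein's theorem on absolutely convergent Fourier series, and Rudin--Shapiro polynomials~\cite{Rud} are standard extremal examples for that theorem.

{\bf Recent Works.} Saharsh et al.~\cite{Sah} compose relations between stochastic subsystems and noise-free abstractions by means of moment bounds. Delimpaltadakis and Gleizer~\cite{DG} use information theory to bound the size of an abstraction, whereas we count the communication needed to run one. One-bit schemes with shared randomness for a scalar or its mean are studied in~\cite{JGC,Miao}. Gopalan et al.~\cite{Gop} bound the communication needed to estimate expectations of two-party functions, including smooth ones, to a small additive error, and also use spectral lower bounds. Our receiver may make an error of fixed size, but the distribution of this error must not depend on $w$. To our knowledge, the rate~\eqref{eq:rate} has not been obtained for either the refinement problem or this sampling problem.

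{\bf Organization.} Section~\ref{sec:gmdp} recalls gMDPs and lifted relations. Section~\ref{sec:codes} defines codes for a lifting and shows that they compose. Section~\ref{sec:upper} constructs codes, and Section~\ref{sec:lower} gives matching lower bounds. Section~\ref{sec:case} treats a benchmark from~\cite{LSZ}. All proofs are collected in the Appendix.

\section{General Markov Decision Processes}\label{sec:gmdp}

\subsection{Preliminaries and Notations}
All spaces are standard Borel, and all maps, relations and kernels are Borel. We write $\|\cdot\|$ for the Euclidean norm and $\|m\|_\infty=\sup_w\|m(w)\|$. The coordinates of $w\in\R^p$ are $w^1,\dots,w^p$. A \emph{dyadic cube} of side $\ell\in\{1,\frac12,\frac14,\dots\}$ is a set $\ell(c+[0,1)^p)$ with $c\in\Z^p$, and $\ell c$ is its \emph{corner}.

For $s\ge1$ let $r=\lceil s\rceil-1$. The class $\mathcal C^s(L)$ consists of the $r$ times continuously differentiable maps $m:\R^p\to\R^d$ such that
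\[
\|\partial^\beta m(w)-\partial^\beta m(\tilde w)\|\le L\|w-\tilde w\|^{\min\{1,\,s-|\beta|\}}\qquad\text{for all }|\beta|\le r.
\]
Thus $\mathcal C^1(L)$ is the class of $L$-Lipschitz maps, and an affine $L$-Lipschitz map lies in $\mathcal C^s(L)$ for every $s$.

\subsection{Systems and Lifted Relations}
We consider a gMDP $\Sigma=(X,W,U,\pi,T,Y,h)$ given by
\[
x(k+1)=f(x(k),w(k),\nu(k),\varsigma(k)),\qquad y(k)=h(x(k)),\qquad x(0)\sim\pi .
\]
Here $x\in X\subseteq\R^n$ is the state, $w\in W\subseteq\R^p$ is the internal input, and $\nu\in U$ is the external input. The noise is i.i.d.\ with values in $V_\varsigma\subseteq\R^d$, and $T$ is the transition kernel. An abstraction is any gMDP $\widehat\Sigma=(\hat X,\hat W,\hat U,\hat\pi,\hat T,Y,\hat h)$. Primes denote successor states.

A \emph{$\delta$-lifting} of two probability measures for a relation $\Rel_x$ is a coupling that gives $\Rel_x$ mass at least $1-\delta$. Given $\Rel_x\subseteq X\times\hat X$ and $\Rel_w\subseteq W\times\hat W$, we call a tuple $(x,\hat x,w,\hat w,\hat\nu)$ \emph{admissible} if $(x,\hat x)\in\Rel_x$ and $(w,\hat w)\in\Rel_w$.

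\begin{definition}[{\cite[Definition~3.2]{LSZ}}]\label{def:rel}
We write $\widehat\Sigma\preceq^\delta_\epsilon\Sigma$ if there are relations $\Rel_x,\Rel_w$, an interface $\nu=\nu(x,\hat x,\hat w,\hat\nu)$ and a kernel $\Lif_T$ such that
\begin{itemize}
\item $\|h(x)-\hat h(\hat x)\|\le\epsilon$ on $\Rel_x$;
\item at every admissible tuple, $\Lif_T(\cdot\,|\,x,\hat x,w,\hat w,\hat\nu)$ is a $\delta$-lifting of $T(\cdot\,|\,x,w,\nu)$ and $\hat T(\cdot\,|\,\hat x,\hat w,\hat\nu)$ for $\Rel_x$;
\item $\pi$ and $\hat\pi$ have a $\delta$-lifting for $\Rel_x$.
\end{itemize}
\end{definition}

A network consists of subsystems $\Sigma_1,\dots,\Sigma_N$ with independent noises and initial states, connected by $w_i=g_i(x)$. Each coordinate of $w_i$ is an output of one other subsystem. The output of the network stacks a subvector of each $h_i(x_i)$. The abstract network is formed in the same way, with $\hat w_i=\hat g_i(\hat x)$. Suppose that $\widehat\Sigma_i\preceq^{\delta_i}_{\epsilon_i}\Sigma_i$ and
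\begin{equation}\label{eq:comp}
(x_j,\hat x_j)\in\Rel_{x_j}\text{ for all }j\quad\Longrightarrow\quad(g_i(x),\hat g_i(\hat x))\in\Rel_{w_i}\text{ for all }i.
\end{equation}
By~\cite[Theorems~3.5 and~4.3]{LSZ}, every abstract policy then has a refinement such that, for each horizon $H$ and each Borel set $\mathsf A$ of output trajectories,
\begin{equation}\label{eq:close}
\PP\{\hat y_{0:H}\in\mathsf A^{-\epsilon}\}-\gamma\le\PP\{y_{0:H}\in\mathsf A\}\le\PP\{\hat y_{0:H}\in\mathsf A^{\epsilon}\}+\gamma,
\end{equation}
where
\begin{equation}\label{eq:gamma}
\epsilon=\sum_{i=1}^N\epsilon_i,\qquad\gamma=1-\prod_{i=1}^N(1-\delta_i)^{H+1}.
\end{equation}
The set $\mathsf A^\epsilon$ contains the trajectories that stay within $\epsilon$ of some member of $\mathsf A$, and $\mathsf A^{-\epsilon}=((\mathsf A^c)^\epsilon)^c$. Both sets are universally measurable.

\section{Codes for Liftings and Their Composition}\label{sec:codes}

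We now withhold $w$ from the controller and give it a short message instead.

\begin{definition}\label{def:code}
A \emph{$b$-bit code} for a relation as in Definition~\ref{def:rel} consists of
\begin{itemize}
\item a random seed $\xi$, independent of the noise;
\item encoders $e^i(w^i,\xi)\in\{0,1\}^{b^i}$, $i=1,\dots,p$, with $b^1+\dots+b^p=b$;
\item a decoder, which is a kernel that draws $\hat x'$ given $(x,\hat x,\hat w,\hat\nu,x',\xi)$ and the $p$ messages.
\end{itemize}
The code has \emph{level} $\delta'$ if, at every admissible tuple, with $x'=f(x,w,\nu,\varsigma)$ and $\nu$ given by the interface,
\begin{equation}\label{eq:level}
\PP\{(x',\hat x')\in\Rel_x,\ \hat x'\in\mathcal A\}\ge\hat T(\mathcal A\,|\,\hat x,\hat w,\hat\nu)-\delta'\quad\text{for all Borel }\mathcal A\subseteq\hat X.
\end{equation}
It has \emph{loss} $\eta$ if it has level $\delta+\eta$, and it is \emph{lossless} if it has level $\delta$.
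\end{definition}

Inequality~\eqref{eq:level} accounts both for leaving the relation and for drawing $\hat x'$ from a wrong law. A decoder that knows $w$ attains level $\delta$ by sampling the lifting.

Codes turn an abstract policy, possibly randomized and history dependent, into a \emph{coded refinement}. Subsystem $i$ draws $\hat x_i(0)$ from its initial lifting, conditioned on $x_i(0)$. At each step, $\hat w_i$ and $\hat\nu_i$ are computed from the stored abstract states, and the interface is applied. Each coordinate of $w_i$ is encoded by the neighbour that produces it, and the decoder updates $\hat x_i$. Seeds are independent across subsystems and times. At tuples that are not admissible, the controller acts arbitrarily.

\begin{theorem}\label{thm:network}
Suppose that $\widehat\Sigma_i\preceq^{\delta_i}_{\epsilon_i}\Sigma_i$ for all $i$, that~\eqref{eq:comp} holds, and that the $i$th relation has a code of level $\delta_i'\in[\delta_i,1]$. Then the coded refinement of every abstract policy satisfies~\eqref{eq:close}--\eqref{eq:gamma} with $\delta_i'$ in place of $\delta_i$.
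\end{theorem}

\begin{remark}
We do not count the signals that the abstract closed loop itself exchanges. For finite abstractions these already range over finite alphabets. If each $\hat\nu_i$ depends only on the history of $(\hat x_i,\hat w_i)$, then the coded refinement communicates only along the edges of the network.
\end{remark}

\section{Construction of Codes for Nonlinear Systems}\label{sec:upper}

\begin{assumption}\label{ass}
We have $\widehat\Sigma\preceq^\delta_\epsilon\Sigma$, and there are $s\ge1$ and $L,\Delta,\theta>0$ with the following properties.
\begin{enumerate}
\item[(A1)] There is a map $\psi$ such that $\psi(x,\nu,x',\cdot)\in\mathcal C^s(L)$ for all $(x,\nu,x')$, and $\psi(x,\nu,f(x,w,\nu,\varsigma),w)=\varsigma$ for all $(x,w,\nu,\varsigma)$.
\item[(A2)] $\|f(x,w,\nu,\varsigma)-f(x,\tilde w,\nu,\tilde\varsigma)\|\le L(\|w-\tilde w\|+\|\varsigma-\tilde\varsigma\|)$ for all arguments.
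\item[(A3)] Each section $W(\hat w)=\{w:(w,\hat w)\in\Rel_w\}$ is compact and has diameter at most $\Delta$.
\item[(A4)] The relation has \emph{margin} $\theta$. That is, there is a set $\Rel_x^-$ to which $\Lif_T$ gives mass at least $1-\delta$ at every admissible tuple, such that $(\tilde x,\hat x)\in\Rel_x^-$, $x\in X$ and $\|x-\tilde x\|\le\theta$ imply $(x,\hat x)\in\Rel_x$.
\end{enumerate}
\end{assumption}

\begin{remark}
Conditions (A1) and (A2) hold for $f=F(x,w,\nu)+\varsigma$ whenever $F(x,\cdot,\nu)\in\mathcal C^s(L)$ and $L\ge1$. The noise may be degenerate or discrete. For the systems of~\cite[Section~5]{LSZ}, they hold for every $s$ once $R\varsigma$ is regarded as the noise. The ellipsoidal input relation used there satisfies (A3) if $W$ is closed. Condition (A4) holds if the chance constraint of~\cite[Theorem~5.5]{LSZ} is met with some $\epsilon'<\epsilon$ as the bound on the successor error. The margin is then $(\epsilon-\epsilon')/\sqrt{\lambda_{\max}(M)}$, where $M$ is the matrix defining $\Rel_x$.
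\end{remark}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, there is $C=C(s,p,d,L,\Delta,\theta)$ such that:
\begin{enumerate}
\item[(i)] if $s>p/2$, there is a lossless code with at most $C$ bits;
\item[(ii)] if $s\le p/2$, then for every $\eta\in(0,\frac14]$ there is a code with loss $\eta$ and at most $\mathsf b(\eta)+C$ bits.
\end{enumerate}
The encoders depend only on $s,p,d,L,\Delta,\theta$ and, in case (ii), on $\eta$.
\end{theorem}

In particular, a neighbour needs no model of the subsystem that it serves, and the message length does not depend on the number of abstract states except through the margin. Theorem~\ref{thm:network} gives the following consequence, where in the second case we take $\eta=\gamma_0/(N(H+1))$.

\begin{corollary}
Suppose that~\eqref{eq:comp} holds and that all subsystems satisfy Assumption~\ref{ass} with the same $s,p,d,L,\Delta,\theta$. If $s>p/2$, then $C$ bits per subsystem and step give~\eqref{eq:close}--\eqref{eq:gamma} unchanged, for all $N$ and $H$. If $s\le p/2$ and $\gamma_0\in(0,\frac14]$, then $\mathsf b\big(\gamma_0/(N(H+1))\big)+C$ bits give the same guarantee with $\gamma+\gamma_0$ in place of $\gamma$.
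\end{corollary}

The construction rests on the following observation. After a transition, the decoder knows the function $m=\psi(x,\nu,x',\cdot)$, and the noise is $m(w)$. Finitely many bits cannot reveal this value in general. They can, however, provide a sample of $m(w)+Z$, where $Z$ is small and has a fixed distribution. We first obtain unbiased estimates, then convert them into such a sample, and finally use the sample to run the lifting.

\subsection{Unbiased Estimates from One Bit per Coordinate}
Let $V$ be uniform on $[0,1)^p$, and define the commuting operators
\[
A_tm(w)=\E\,m(w+tV),\qquad P_t=I-(I-A_t)^{r+1+p}.
\]
If $s\le p/2$, we smooth $m$ at a scale $\sigma\in(0,\frac12]$ that is chosen later. Put
\[
(\bar m,\Lambda)=\begin{cases}
(m,\ 0),& s>p/2,\\
(P_\sigma^p m,\ \log(1/\sigma)),& s=p/2,\\
(P_\sigma^p m,\ \sigma^{s-p/2}),& s<p/2.
\end{cases}
\]

\begin{lemma}\label{lem:onebit}
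There is $C_1=C_1(s,p,L)$ such that the following holds with $\tau(\ell):=C_1(\ell+\Lambda\ell^{p/2})$ for all $m\in\mathcal C^s(L)$.
\begin{enumerate}
\item[(a)] The oscillation of $\bar m$ on a dyadic cube of side $\ell$ is at most $\tau(\ell)$. If $s\le p/2$, then $\|m-\bar m\|_\infty\le C_1\sigma^s$.
\item[(b)] For every dyadic $\ell\le1$ there are randomized encoders, not depending on $m$, that send one bit per coordinate. From these bits and the seed, a decoder that knows $m$ and the dyadic cube $Q\ni w$ of side $\ell$ computes an estimate $m^*$ with
\[
\E\,m^*=\bar m(w),\qquad\|m^*-\bar m(w)\|\le\tau(\ell)\quad\text{for every value of the seed}.
\]
\end{enumerate}
\end{lemma}

\subsection{From Estimates to Exact Samples}
For $\rho>0$, let $Z$ be a random vector in $\R^d$ with density
\[
q(z)=c_q\big(1-\|z\|^2/\rho^2\big)_+^{p+1},
\]
where $c_q$ is the normalizing constant. On its support $q$ is a polynomial, so it can be estimated without bias from finitely many copies of $m^*$. Near the boundary of the support, the decoder needs to know $w$ more accurately. The exponent $p+1$ makes the mass there so small that an occasional correct guess of further digits of $w$ is enough.

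\begin{proposition}\label{prop:sample}
There is $\tau_*=\tau_*(p,d)>0$ with the following property. If $\tau(\ell)\le\tau_*\rho$, then there are randomized encoders, not depending on $m$, that send $8p+10$ bits per coordinate and allow a decoder that knows $m\in\mathcal C^s(L)$ and the dyadic cube $Q\ni w$ of side $\ell$ to draw a vector with exactly the law of $\bar m(w)+Z$.
\end{proposition}

\subsection{Updating the Abstract State}\label{sub:decoder}
Encoder $i$ sends $\lfloor w^i/\ell\rfloor$ modulo $K:=\lceil\Delta/\ell\rceil+2$, followed by the bits of Proposition~\ref{prop:sample}. The decoder takes four steps.
\begin{enumerate}
\item It recovers $Q$ from the residues and $\hat w$, and selects a point $\tilde w\in\overline Q\cap W(\hat w)$ that depends only on $(Q,\hat w)$.
\item It draws $z$ by Proposition~\ref{prop:sample}, applied to $m=\psi(x,\nu,x',\cdot)$.
\item It draws $\tilde\varsigma$ from the conditional law of $\varsigma$ given $\varsigma+Z=z$, computed for $Z$ independent of $\varsigma$.
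\item It sets $\tilde x=f(x,\tilde w,\nu,\tilde\varsigma)$ and draws $\hat x'$ from $\Lif_T(\cdot\,|\,x,\hat x,\tilde w,\hat w,\hat\nu)$, conditioned on the first coordinate being $\tilde x$.
\end{enumerate}
The lifting is thus applied to a virtual transition whose internal input is known. This is why it need not be continuous in $w$. The margin absorbs the distance between the virtual successor $\tilde x$ and the true successor $x'$.

\section{Lower Bounds}\label{sec:lower}

Let $W=[-1,1]^p$ and $U=\{\pm1\}$, and let $\sat$ clip each coordinate to $[-1,1]$. Given a function $F$ with $|F(x,w)|\le\frac14$ for $w\in W$, consider the system with state $x=(z,v,o)\in\R\times\R^p\times\R$ and dynamics
\[
\Sigma_F:\qquad z'=F(x,w)+\varsigma,\quad v'=v,\quad o'=\nu,\quad y=(\sat z,\,o),
\]
where $\varsigma\sim\mathcal N(0,1)$. Its abstraction has the four states $\hat x=(\hat z,\hat o)\in\{\pm1\}^2$, the output $\hat y=\hat x$, and the input sets $\hat U=U$ and $\hat W=\{0\}$. The coordinate $\hat z'$ is a fair sign, and $\hat o'=\hat\nu$.

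Take $\Rel_w=W\times\{0\}$, $\Rel_x=\{\|h(x)-\hat x\|\le\frac32\}$ and $\nu=\hat\nu$. The lifting $\hat z'=\sign\varsigma$ gives $\|h(x')-\hat x'\|\le\frac54$ almost surely. Every state in $X_0:=[0,1]\times W\times\{1\}$ is related to $\hat x(0)=(1,1)$. For these initial states we have a relation with $\epsilon=\frac32$, $\delta=0$ and margin $\frac14$. It satisfies Assumption~\ref{ass} whenever $F(x,\cdot)\in\mathcal C^s(L)$ for all $x$, with $L\ge1$.

The bounds below do not depend on the architecture of Definition~\ref{def:code}. By a \emph{$b$-bit controller with loss $\eta$} for $\Sigma_F$ we mean any randomized controller with the following two properties.
\begin{itemize}
\item It observes its own state, and it receives $b$ bits from coordinatewise encoders before applying $\nu(1)$. The encoders may share randomness with it, but they are not told $x(0)$.
\item It satisfies~\eqref{eq:close} with $H=2$, $\epsilon=\frac32$ and $\gamma=\eta$ for the abstract policy $\hat\nu(k)=\hat z(k)$, every $x(0)\in X_0$, and every constant internal input $w\in W$.
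\end{itemize}
A \emph{scheme} is either a code or such a controller.

\begin{proposition}\label{prop:det}
Let $F(x,w)=\langle\sat v,w\rangle/(4p)$. If a $b$-bit scheme for $\Sigma_F$ has deterministic encoders and loss $\eta$, then $\eta\ge2^{-b/p}/(40p)$.
\end{proposition}

For $b=0$, this shows that the refinement in~\cite[Theorem~3.5]{LSZ} does in general need information about $w$. For $b>0$, it shows that Theorem~\ref{thm:upper}(i) fails for deterministic encoders, even when the dynamics is linear in $w$.

\begin{theorem}\label{thm:lower}
Let $1\le s\le p/2$. There are constants $L,C$ and a function $F$ of class $\mathcal C^s(L)$ jointly in $(x,w)$ such that, for all $\eta\in(0,\frac14]$, every $b$-bit scheme for $\Sigma_F$ with loss $\eta$ satisfies
\[
b\ge\mathsf b(\eta)-C.
\]
In particular, no lossless scheme exists. Suppose instead that one party knows all of $w$ and may exchange messages with the controller in both directions, also after $z(1)$ is observed, using at most $b$ bits in total. Then the same bound holds for $s<p/2$, and $b\ge\log\log(1/\eta)-C$ for $s=p/2$.
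\end{theorem}

\section{Case Study}\label{sec:case}

Consider the ring of four subsystems in~\cite[Section~6.1]{LSZ}. Write $\one_5$ for the all-ones vector. With $\varsigma\sim\mathcal N(0,1)$, each subsystem, its abstraction and its interface are
\begin{align*}
x'&=x+\nu+\one_5(0.1w+\varsigma),\\
\hat x'&=\Pi_x(2\hat x+0.2\hat w+\hat\nu+0.97\varsigma),\\
\nu&=-0.95(x-\one_5\hat x)+\one_5(\hat x+\hat\nu+0.1\hat w).
\end{align*}
We take $\Pi_x$ to be a quantizer on $\R$ with error at most $0.1$. The relations are $\|x-\one_5\hat x\|\le5$ and $|w-\hat w|\le0.75$, with $\delta_i=0.001$. A transition reveals only $0.1w+\varsigma$, so the shared-noise lifting cannot be sampled without $w$.

Since $\psi$ is affine in $w$, Proposition~\ref{prop:sample} can be replaced here by ordinary dithering. Let the seed $u$ be uniform on $[0,1)$, and let the neighbour send the parity of $c=\lceil w/1.5-u\rceil$. Given $\hat w$ and $u$, only two consecutive values of $c$ are possible. The decoder therefore learns $1.5(c+u)=w+1.5V$, with $V$ uniform on $[0,1)$, and hence also $\varsigma-0.15V$. It draws $\tilde\varsigma$ from the conditional law of $\varsigma$ given this quantity, and drives the abstraction with $\tilde\varsigma$.

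The variable $\tilde\varsigma$ is exactly standard normal, and $|\tilde\varsigma-\varsigma|\le0.15$. Consequently,
\[
\|x'-\one_5\hat x'\|\le0.05\cdot5+\sqrt5\,\big(0.075+0.15+0.03|\tilde\varsigma|+0.1\big).
\]
The right side is less than $5$ when $|\tilde\varsigma|\le4$, an event of probability greater than $0.999$. Thus one additional bit per link and step retains $\epsilon_i=5$ and $\delta_i=0.001$.

\subsection{Comparison}
Sampling the lifting directly requires the exact value of $w$. In the example, substituting $\hat w$ for $w$ would shift the abstract noise by up to $0.075$. This is a total variation distance of about $0.03$ between the noise laws, or thirty times $\delta_i$. Table~\ref{tab} compares deterministic and randomized encoders over the class of Lipschitz systems.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Encoders & $p=1$ & $p=2$ & $p\ge3$\\
\midrule
Deterministic (lower bound) & $\log\frac1\eta$ & $2\log\frac1\eta$ & $p\log\frac1\eta$\\[3pt]
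Shared randomness (optimal) & $0$ & $2\log\log\frac1\eta$ & $(p-2)\log\frac1\eta$\\
\bottomrule
\end{tabular}
\medskip
\caption{Worst-case bits per step for loss $\eta$ under Assumption~\ref{ass} with $s=1$, up to additive constants.}\label{tab}
\end{table}

\section{Discussion}

Under Assumption~\ref{ass}, and with shared randomness, a lifting can be implemented without loss at a fixed finite rate when the smoothness in the internal input exceeds half its dimension. At and below this threshold such an implementation can fail to exist, and we determined the worst-case cost of a given loss up to an additive constant.

The lower bounds concern fixed-length messages and the worst admissible state and input of one subsystem. They do not address expected message length, or the best dependence on $N$ and $H$ in the lossy cases. For joint or two-way encoding at $s=p/2$, our bounds leave the coefficient of $\log\log(1/\eta)$ between $1$ and $2$. We have not optimized the additive constants, the amount of shared randomness, or the computations of the general decoder.

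\section{Appendix}

The letter $C$ denotes constants that may change from line to line. They never depend on $\eta$, $\sigma$, $\ell$ or the particular function $m\in\mathcal C^s(L)$.

\begin{proof}\textbf{(Theorem~\ref{thm:network})}
At an admissible tuple of subsystem $i$, let $\Theta_i(\mathcal A)$ be the left side of~\eqref{eq:level}. The minimum $\Theta_i\wedge\hat T_i$ of the two measures has mass
\[
1-\sup_{\mathcal A}\big(\hat T_i(\mathcal A)-\Theta_i(\mathcal A)\big)\ge1-\delta_i'.
\]
For the analysis only, we use independent coins to \emph{accept} a transition of subsystem $i$ with probability
\[
\one_{\Rel_{x_i}}(x_i',\hat x_i')\,\frac{d(\Theta_i\wedge\hat T_i)}{d\Theta_i}(\hat x_i').
\]
The density can be chosen jointly Borel in $\hat x_i'$ and the tuple. An initial pair is accepted if it lies in $\Rel_{x_i}$. Let $\mathcal G_k$ be the event that everything is accepted up to time $k$.

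On $\mathcal G_k$, all tuples at time $k$ are admissible by~\eqref{eq:comp}. Given the past, the subsystems move independently. Hence the conditional law of the stored state $\hat x(k+1)$, restricted to $\mathcal G_{k+1}$, is $\prod_i(\Theta_i\wedge\hat T_i)$. This measure has mass at least $\prod_i(1-\delta_i')$. It is dominated by $\prod_i\hat T_i$, which depends on abstract variables only. By induction, $\PP(\mathcal G_H)\ge1-\gamma$, and the law of the stored abstract history restricted to $\mathcal G_H$ is dominated by the law of the abstract closed loop.

On $\mathcal G_H$, the concrete and the stored outputs differ by at most $\sum_i\epsilon_i$ at all times. This proves the right inequality in~\eqref{eq:close}. The left one follows by applying it to $\mathsf A^c$.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lem:onebit})}
\emph{Step 1: approximation.} We have $P_t=A_tS_t$, where $S_t=\sum_{i=0}^{r+p}(I-A_t)^i$. Each of these operators is a convolution with a signed measure of total variation at most $C$, supported within distance $Ct$ of the origin. In particular, $\bar m$ is $C$-Lipschitz, which gives the bound on its oscillation. Moreover, for bounded continuous $g$,
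\begin{equation}\label{eq:basic}
\|(I-A_t)^{r+1}m\|_\infty\le Ct^s,\qquad\|(I-A_t)A_\sigma g\|_\infty\le C\min\{1,t/\sigma\}\|g\|_\infty .
\end{equation}
For the first bound, note that $(A_t-I)^{r+1}m$ is an average of mixed differences of order $r+1$ with steps of length at most $\sqrt p\,t$. The first $r$ differences are integrals of $r$th derivatives and contribute $Ct^r$. The last contributes $Ct^{s-r}$. The second bound holds because the uniform law on $[0,\sigma)^p$ and its translate by $tV$ are at total variation distance at most $pt/\sigma$.

The first bound and the identity $I-P_\sigma^p=(I+P_\sigma+\dots+P_\sigma^{p-1})(I-P_\sigma)$ complete the proof of (a). Put $\omega(t)=t^s$ if $s>p/2$, and $\omega(t)=t^s\min\{1,t/\sigma\}^p$ otherwise. In the latter case,
\[
(I-P_t)\bar m=S_\sigma^p\,[(I-A_t)A_\sigma]^p\,(I-A_t)^{r+1}m .
\]
In both cases,~\eqref{eq:basic} gives
\begin{equation}\label{eq:omega}
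\|(I-P_t)\bar m\|_\infty\le C\omega(t).
\end{equation}

Let $t_j=2^{-j}\ell$, $\alpha_0=\ell$, and $\alpha_j=2^{jp/2}\omega(t_j)$ for $j\ge1$. We claim that
\begin{equation}\label{eq:alpha}
\alpha:=\sum_{j\ge0}\alpha_j\le C(\ell+\Lambda\ell^{p/2}).
\end{equation}
If $s>p/2$, the terms with $j\ge1$ form a geometric series with sum $C\ell^s\le C\ell$. Otherwise $\alpha_j=\ell^{p/2}t_j^{s-p/2}\min\{1,t_j/\sigma\}^p$ for $j\ge1$. The terms with $t_j\ge\sigma$ sum to at most $C\Lambda\ell^{p/2}$. The others sum to at most $C\sigma^{s-p/2}\ell^{p/2}\le C\Lambda\ell^{p/2}$. This proves~\eqref{eq:alpha}.

\emph{Step 2: expansion.} The decoder can subtract a known constant and add it back at the end, so assume that $\bar m$ vanishes at the corner of $Q$. Set $P_{t_{-1}}:=0$. Since the operators commute,
\[
\sum_{j=0}^JP_{t_j}(P_{t_{j+1}}-P_{t_{j-1}})=P_{t_J}P_{t_{J+1}}.
\]
By~\eqref{eq:omega}, the right side applied to $\bar m$ converges uniformly to $\bar m$. Therefore
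\begin{equation}\label{eq:expand}
\bar m=\sum_{j\ge0}A_{t_j}a_j,\qquad a_j:=S_{t_j}(P_{t_{j+1}}-P_{t_{j-1}})\bar m .
\end{equation}
For $j\ge1$ we have $\|a_j\|_\infty\le C\omega(t_j)$, because $\omega$ is increasing and $\omega(2t)\le C\omega(t)$. The Lipschitz bound on $\bar m$ gives $\|a_0\|\le C\ell$ on $Q+[0,\ell)^p$.

\emph{Step 3: a Riesz product.} Let $\zeta=(\zeta^i_c)$, with $1\le i\le p$ and $c\in\Z$, be independent fair signs. For every real array $a=(a_c)$ on a finite box in $\Z^p$, there is a Borel function $G(a,\zeta)$ such that
\begin{equation}\label{eq:riesz}
|G(a,\zeta)|\le\mathrm e^{p/2}\|a\|,\qquad\E\big[G(a,\zeta)\,\zeta^1_{c^1}\cdots\zeta^p_{c^p}\big]=a_c\quad\text{for all $c$ in the box}.
\end{equation}
For $p=1$, take $G(0,\zeta)=0$ and otherwise
\[
G(a,\zeta)=\|a\|\operatorname{Im}\prod_c\big(1+\mathrm i\,a_c\zeta^1_c/\|a\|\big).
\]
The product has modulus at most $\mathrm e^{1/2}$, and expanding it gives the required expectations. For $p>1$, apply this formula along the last index with the signs $\zeta^p$, separately for each value of the other indices. This gives an array with $p-1$ indices and norm at most $\mathrm e^{1/2}\|a\|$, to which we apply the case $p-1$. Taking expectations first over $\zeta^1,\dots,\zeta^{p-1}$ and then over $\zeta^p$ proves~\eqref{eq:riesz}. Arrays with entries in $\R^d$ are treated componentwise, and the same bound holds for $\|G\|$.

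\emph{Step 4: the estimate.} The seed consists of three independent parts: an index $j$ drawn with probability $\alpha_j/\alpha$, a uniform vector $u\in[0,1)^p$, and $\zeta$. Encoder $i$ computes $c^i=\lceil w^i/t_j-u^i\rceil$ and sends $\zeta^i_{c^i}$. Given $j$, the point $t_j(c+u)$ is uniform on $w+t_j[0,1)^p$.

Given $(Q,j,u)$, the possible values $\tilde c$ of $c$ form a box with at most $(2^j+1)^p$ points. The decoder forms the array $a=(a_j(t_j(\tilde c+u)))_{\tilde c}$ on this box. By Step~2, $\|a\|\le C\alpha_j$. It outputs
\[
m^*=\frac{\alpha}{\alpha_j}\,G(a,\zeta)\,\zeta^1_{c^1}\cdots\zeta^p_{c^p}.
\]
Then $\|m^*\|\le C\alpha$ and $\|\bar m(w)\|\le C\ell$, so the error bound follows from~\eqref{eq:alpha}. Averaging over $\zeta$, then $u$, and then $j$ gives $\E\,m^*=\sum_jA_{t_j}a_j(w)=\bar m(w)$, by~\eqref{eq:riesz} and~\eqref{eq:expand}.
\end{proof}

\begin{proof}\textbf{(Proposition~\ref{prop:sample})}
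Rescale $\R^d$ so that $\rho=1$. In this proof $C$ depends only on $p$ and $d$. Put $\kappa=p+1$, $\mu=\bar m(w)$ and $\tau_l=2^{-l}\tau_*$, where $\tau_*\le\frac1{10}$. Since $s\ge1$, we have $\Lambda\ne0$ only if $p\ge2$. Hence $\tau(2^{-l}\ell)\le2^{-l}\tau(\ell)\le\tau_l$.

\emph{Step 1: shells.} For $l\ge0$, let $Q_l\ni w$ be the dyadic cube of side $2^{-l}\ell$, and let $\mu_l$ be the value of $\bar m$ at its corner. Let $D_l$ be the open ball $B(\mu_l,1-4\tau_l)$, and put $D_{-1}=\emptyset$. As $\|\mu_l-\mu\|\le\tau_l$,
\[
B(\mu,1-5\tau_l)\subseteq D_l\subseteq B(\mu,1-3\tau_l).
\]
Since $3\tau_l\ge5\tau_{l+1}$, the balls $D_l$ increase to $B(\mu,1)$. The shells $E_l=D_l\setminus D_{l-1}$ therefore partition $B(\mu,1)$. Note that $E_l$ is determined by $m$ and $Q_l$.

Let $m^*_1,\dots,m^*_{2\kappa}$ be independent estimates from Lemma~\ref{lem:onebit} for the cube $Q_l$, and define
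\[
q_l^*(z)=c_q\one_{E_l}(z)\prod_{i=1}^{\kappa}\big(1-\langle z-m^*_{2i-1},z-m^*_{2i}\rangle\big).
\]
The factors are independent, and each has mean $1-\|z-\mu\|^2$. On $D_l$ this mean exceeds $3\tau_l$, while each factor differs from it by at most $2\tau_l+\tau_l^2\le3\tau_l$. Thus
\begin{equation}\label{eq:shell}
q_l^*\ge0,\qquad\E\,q_l^*(z)=q(z-\mu)\one_{E_l}(z).
\end{equation}
For $l\ge1$ and $z\in E_l$ we have $\|z-\mu\|\ge1-10\tau_l$, so each factor is at most $23\tau_l$. For $l=0$, we have $|q_0^*(z)-q(z-\mu)|\le C\tau_*$ on $D_0$, and $q(z-\mu)\le C\tau_*$ outside $D_0$. It follows that
\begin{equation}\label{eq:mass}
\Big|\int q_0^*-1\Big|\le C\tau_*,\qquad\int q_l^*\le C\tau_*2^{-l\kappa}\quad(l\ge1).
\end{equation}

\emph{Step 2: a guess.} The seed selects $l\ge1$ with probability $2^{-l}$, and then a uniform vector $v\in\{0,\dots,2^l-1\}^p$. Encoder $i$ reports whether $\lfloor2^lw^i/\ell\rfloor\equiv v^i$ modulo $2^l$. Using independent seeds, it also sends its $2\kappa$ bits for $q_0^*$ and its $2\kappa$ bits for $q_l^*$.

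Given $l$, all reports are positive with probability $2^{-lp}$. In that case the decoder, which knows $Q$, also knows $Q_l$, and it sets $q^*=q_0^*+2^{l\kappa}q_l^*$. Otherwise it sets $q^*=q_0^*$. Since $2^{-l}2^{-lp}2^{l\kappa}=1$, relation~\eqref{eq:shell} gives $q^*\ge0$ and $\E\,q^*(z)=q(z-\mu)$. By~\eqref{eq:mass}, we can fix $\tau_*$ so small that $M:=\int q^*$ always lies in $[\frac12,\frac32]$. Also, $\E M=1$.

\emph{Step 3: normalization without bias.} Run Step~2 twice independently to obtain $(q^*,M)$ and $(q^{**},M')$. This takes $2(4\kappa+1)=8p+10$ bits per coordinate. The decoder samples from
\[
\frac{1+M-M'}{2}\cdot\frac{q^*}{M}+\frac{1+M'-M}{2}\cdot\frac{q^{**}}{M'},
\]
which is a probability density because $|M-M'|\le1$. Given the first run, $M'$ has mean $1$, so the first term has conditional mean $q^*/2$. The second term is symmetric. Hence the sample has density $q(\cdot-\mu)$.
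\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:upper})}
Take $\rho=\theta/(3L)$. If $s>p/2$, put $\eta=0$. Otherwise put $\sigma=c\,\eta^{1/s}$, with a small constant $c\in(0,\frac12]$. The density $q$ is Lipschitz and compactly supported. By Lemma~\ref{lem:onebit}(a), we can therefore choose $c$ so that the laws of $\bar m(w)+Z$ and $m(w)+Z$ are always within $\eta$ in total variation.

Let $\ell\le1$ be the largest dyadic number with $\tau(\ell)\le\tau_*\rho$ and $\sqrt p\,\ell\le\rho$. Then $\ell^{-p}\le C(1+\Lambda^2)$. The code of Section~\ref{sub:decoder} thus has length
\[
p\lceil\log K\rceil+p(8p+10)\le\log(1+\Lambda^2)+C\le\mathsf b(\eta)+C.
\]

We check that the decoder is well defined. Distinct cubes with the same residues are at distance at least $(K-1)\ell>\Delta$. By (A3), only one of them has a closure that meets $W(\hat w)$, and this identifies $Q$. A Borel relation with compact sections has a Borel projection and a Borel selector~\cite[Theorem~18.18]{Kec}, which provides $\tilde w$. The sampler of Proposition~\ref{prop:sample} is given by explicit integrals of $m$, so it is Borel in $(x,\nu,x')$. In steps (3) and (4) we fix Borel versions of the conditional laws.

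Now fix an admissible tuple. Then $\tilde w$ is deterministic. The seed is independent of $\varsigma$, and $m(w)=\varsigma$ by (A1). Conditioning on $\varsigma$ shows that the law of $(\varsigma,z)$ is within $\eta$ of the law of $(\varsigma,\varsigma+Z)$. The pair $(x',\hat x')$ is obtained from $(\varsigma,z)$ by a fixed kernel. It therefore suffices to prove~\eqref{eq:level} with $\delta'=\delta$ when $z=\varsigma+Z$.

In that case, $(\tilde\varsigma,z)$ has the same law as $(\varsigma,z)$. So $\tilde\varsigma$ has the law of the noise, and both $\varsigma$ and $\tilde\varsigma$ lie within $\rho$ of $z$ almost surely. By (A2),
\[
\|\tilde x-x'\|\le L(\sqrt p\,\ell+2\rho)\le\theta .
\]
The tuple $(x,\hat x,\tilde w,\hat w,\hat\nu)$ is admissible. It has the same control input $\nu$, because the interface does not depend on $w$. Hence $(\tilde x,\hat x')$ has law $\Lif_T(\cdot\,|\,x,\hat x,\tilde w,\hat w,\hat\nu)$. In particular, $\hat x'$ has law $\hat T(\cdot\,|\,\hat x,\hat w,\hat\nu)$, and $(\tilde x,\hat x')\in\Rel_x^-$ with probability at least $1-\delta$. By (A4), $(x',\hat x')\in\Rel_x$ with at least the same probability. This proves~\eqref{eq:level}.
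\end{proof}

\medskip
\noindent{\bf An inequality used in both lower bounds.}
Consider a scheme for $\Sigma_F$ with loss $\eta$, possibly with two-way communication. Fix $x\in X_0$ and $w\in W$. For a code, take $\hat x=(1,1)$ and $\hat\nu=1$, and let $\Gamma=\hat z'$. For a controller, let $\Gamma=\nu(1)$ and $z'=z(1)$. In both cases,
\begin{equation}\label{eq:test}
|\E\,\Gamma|\le2\eta,\qquad\PP\{\Gamma z'<-\tfrac12\}\le\eta .
\end{equation}
For a code, this follows from~\eqref{eq:level} with $\mathcal A=\{\hat z'=\pm1\}$ and $\mathcal A=\hat X$.

For a controller, write $y=(y^1,y^2)$. Then $y^2(2)=\Gamma$, whereas $\hat y^2(2)=\hat y^1(1)$ is a fair sign. An abstract trajectory can be within $\frac32$ of a trajectory with $y^2(2)=\pm1$ only if $\hat y^2(2)=y^2(2)$. Applying~\eqref{eq:close} to $\{y^2(2)=\pm1\}$ gives $\PP\{\Gamma=\pm1\}\le\frac12+\eta$, and hence the first bound. For the same reason, no abstract trajectory is within $\frac32$ of a member of
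\[
\big\{|y^2(2)|=1,\ y^2(2)\,y^1(1)<-\tfrac12\big\}.
\]
Applying~\eqref{eq:close} to this set gives the second bound.

From now on, replace $\Gamma$ by $\sign z'$ whenever $|z'|>\frac12$. By~\eqref{eq:test}, the modified output satisfies $|\E\,\Gamma|\le4\eta$. Let $a(z;x,w)\in[-1,1]$ be its mean over the randomness of the scheme when $z'=z$, and put
\[
\Psi_{x,w}(t)=\E\,a(t+\varsigma;x,w).
\]
Differentiating the Gaussian density gives $\Psi_{x,w}'(t)=\E[\varsigma\,a(t+\varsigma;x,w)]$. If $|t|\le\frac14$ and $|\varsigma|>\frac34$, the integrand equals $|\varsigma|$. In any case it is at least $-|\varsigma|$. Therefore
\begin{equation}\label{eq:slope}
|\Psi_{x,w}(F(x,w))|\le4\eta,\qquad\Psi_{x,w}'(t)\ge\sqrt{2/\pi}\,\big(2\mathrm e^{-9/32}-1\big)>\tfrac25\quad\text{for }|t|\le\tfrac14 .
\end{equation}

\begin{proof}\textbf{(Proposition~\ref{prop:det})}
Choose $i$ with $b^i\le b/p$, and let $v$ be the $i$th unit vector. Let $w^i$ run through $2^{b^i}+1$ equally spaced points from $-1$ to $1$, with the other coordinates fixed. Two of these inputs produce the same messages, and hence the same function $\Psi_{x,w}$. Their values of $F$ differ by at least $2^{-b^i}/(2p)$. By~\eqref{eq:slope}, $\frac25\cdot2^{-b^i}/(2p)\le8\eta$, which is the claim.
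\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:lower})}
\emph{Step 1: the system.} By the Rudin--Shapiro construction~\cite{Rud}, for each $j\ge1$ there is a trigonometric polynomial
\[
R_j(t)=\sum_{2^j\le\lambda<2^{j+1}}\pm\,\mathrm e^{\mathrm i\pi\lambda t}\qquad\text{with}\qquad\sup_t|R_j(t)|\le2^{(j+1)/2}.
\]
Let $c_0=2^{-2-p/2}$. Let $\chi:\R\to[0,1]$ be smooth and supported in $(\frac34,\frac32)$, with $\chi(1)=1$. Define
\[
F_j(w)=c_02^{-j(s+p/2)}\operatorname{Re}\prod_{i=1}^pR_j(w^i),\qquad F(x,w)=\sum_{j\ge1}\chi(2^jz)F_j(w-v).
\]
We have $|F_j|\le2^{-js}/4$, and the summands have disjoint supports, so $|F|\le\frac14$. By Bernstein's inequality for trigonometric polynomials, the derivatives of order $k$ of the $j$th summand in $(x,w)$ are $O(2^{j(k-s)})$. These bounds for $k\le r+1$ place every summand in $\mathcal C^s(C)$, with $C$ independent of $j$. The series of derivatives of order at most $r$ converge uniformly, and any two points meet the supports of at most two summands. Hence $F\in\mathcal C^s(2C)$.

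Identify $W$ with a torus with normalized Lebesgue measure $|\cdot|$. Let $\Pi_j$ be the orthogonal projection of $L^2(W)$ onto the frequencies with $2^j\le|\lambda^i|<2^{j+1}$ for all $i$. The function $F_j$ has $2^{jp+1}$ nonzero Fourier coefficients. All of them lie in this range and have modulus $\frac{c_0}{2}2^{-j(s+p/2)}$. In particular, $\|F_j\|_2^2=\frac12c_0^22^{-2js}$.

By enlarging $C$ in the statement, we may assume that $\eta$ is small. Let $J\ge1$ be the largest integer with $\|F_J\|_2\ge20\eta$. Then
\begin{equation}\label{eq:J}
J\ge s^{-1}\log(1/\eta)-C.
\end{equation}

\emph{Step 2: the output correlates with $F_j$.} For $x=(2^{-j},v,1)\in X_0$ we have $F(x,w)=F_j(w-v)$. By~\eqref{eq:slope} and the mean value theorem,
\[
-\Psi_{x,w}(0)\,F_j(w-v)\ge\tfrac25F_j(w-v)^2-4\eta\,|F_j(w-v)|.
\]
Integrating over $v,w\in W$ gives, for $1\le j\le J$,
\begin{equation}\label{eq:corr}
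\Big|\iint\Psi_{x,w}(0)\,F_j(w-v)\,dv\,dw\Big|\ge\tfrac15\|F_j\|_2^2 .
\end{equation}

\emph{Step 3: few bits allow little correlation.} The number $\Psi_{x,w}(0)$ is the mean output when the scheme is given a standard normal observation $z'$, whose law does not depend on $(j,v,w)$. Condition on this observation and on all randomness of the scheme. What remains is a deterministic protocol between a party holding $(j,v)$ and a party holding $w$. Its transcripts $e$ partition the inputs into at most $2^b$ rectangles $\mathsf V_e\times\mathsf W_e$~\cite{KN}. On each rectangle, $\Gamma$ depends only on $(j,v)$. Let $\mathsf V_{e,j}=\{v:(j,v)\in\mathsf V_e\}$. Then
\begin{equation}\label{eq:part}
\sum_e|\mathsf V_{e,j}|\,|\mathsf W_e|=1\qquad\text{for every }j.
\end{equation}
By the Cauchy--Schwarz inequality in $v$ and Parseval's identity,
\[
\Big|\int_{\mathsf V_{e,j}}\Gamma\int_{\mathsf W_e}F_j(w-v)\,dw\,dv\Big|\le\frac{c_0}{2}\,2^{-j(s+p/2)}\,|\mathsf V_{e,j}|^{1/2}\,\|\Pi_j\one_{\mathsf W_e}\|_2 .
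\]
Summing over $e$, taking expectations and using~\eqref{eq:corr}, we obtain
\begin{equation}\label{eq:key}
\frac{c_0}{5}\,2^{j(p/2-s)}\le\E\sum_e|\mathsf V_{e,j}|^{1/2}\,\|\Pi_j\one_{\mathsf W_e}\|_2,\qquad1\le j\le J.
\end{equation}

\emph{Step 4: conclusion.} Let $s<p/2$. Since $\|\Pi_j\one_{\mathsf W_e}\|_2\le|\mathsf W_e|^{1/2}$, the right side of~\eqref{eq:key} is at most $2^{b/2}$, by~\eqref{eq:part} and the Cauchy--Schwarz inequality. Taking $j=J$ gives $b\ge(p-2s)J-C$. With~\eqref{eq:J}, this proves the claim, including the case of two-way communication.

Let $s=p/2$, and sum~\eqref{eq:key} over $j\le J$. By orthogonality, $\sum_j\|\Pi_j\one_{\mathsf W_e}\|_2^2\le|\mathsf W_e|$. Hence
\[
\frac{c_0J}{5}\le\E\sum_e\Big(|\mathsf W_e|\sum_{j\le J}|\mathsf V_{e,j}|\Big)^{1/2}\le(2^bJ)^{1/2}.
\]
Thus $b\ge\log J-C$, which with~\eqref{eq:J} is the claim for two-way communication.

Finally, let $s=p/2$ and let the encoders be coordinatewise. Then the sets $\mathsf W_e$ partition $W$, and each is a product $\prod_i\mathsf W_e^i$. The projection $\Pi_j$ is the $p$-fold tensor power of its one-dimensional version $\Pi_j^{(1)}$. Since $p=2s\ge2$, we can apply the Cauchy--Schwarz inequality in $j$ to the first two factors below, and bound each remaining factor by $|\mathsf W_e^i|^{1/2}$:
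\[
\sum_j\|\Pi_j\one_{\mathsf W_e}\|_2=\sum_j\prod_{i=1}^p\big\|\Pi_j^{(1)}\one_{\mathsf W_e^i}\big\|_2\le\prod_{i=1}^p|\mathsf W_e^i|^{1/2}=|\mathsf W_e|^{1/2}.
\]
Summing~\eqref{eq:key} now gives $c_0J/5\le\E\sum_e|\mathsf W_e|^{1/2}\le2^{b/2}$. By~\eqref{eq:J}, $b\ge2\log\log(1/\eta)-C$.

A lossless scheme has loss $\eta$ for every $\eta>0$. All the bounds above tend to infinity as $\eta\to0$, so no such scheme exists.
\end{proof}

\end{document}
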